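# The exact worst-case convergence rate of the proximal generalized alternating direction method of multipliers for semialgebraic separable convex programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The doubly proximal generalized alternating direction method of multipliers (DP-GADMM) converges linearly under arbitrary linear constraints when the objective has piecewise linear subdifferentials. We find its exact worst-case rate when the objective also contains an arbitrary semialgebraic convex block $h$. We attach to $h$ a rational number $p\ge2$ such that every run has primal-dual error $O(k^{-1/(p-2)})$, or converges linearly if $p=2$. For $p>2$, a single problem attains this rate on an open set of starting points, for every admissible choice of parameters. For objectives with $m$ copies of $h$ we prove a trichotomy: the rate is linear, or its exponent is independent of $m$, or its exponent decays exponentially in $m$. The last case occurs exactly when a subdifferential of $h$ or of its conjugate is not boundedly polyhedral. The exact rate for $m$ Euclidean norms is $k^{-1/(2^{m+1}-2)}$. For calibrating correlation matrices of order $n$, the worst-case exponent is exponentially small in $n$.

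**Keywords.** Generalized alternating direction method of multipliers; Exact convergence rate; Semialgebraic convex function; Facial reduction; Correlation matrix calibration.

## 1. Introduction

We study the separable model
$$
\min\ f(x)+g(y)\quad\text{s.t.}\quad Ax+By=b, \tag{1.1}
$$
where $f$ and $g$ are closed proper convex functions on Euclidean spaces. Set constraints are included in $f$ and $g$. The method under consideration is
$$
\left\{\begin{aligned}
x^{k+1}&=\operatorname{argmin}\{f(x)-\langle\lambda^k,Ax\rangle+\tfrac\beta2\|Ax+By^k-b\|^2+\tfrac12\|x-x^k\|_{G_1}^2\},\\
y^{k+1}&=\operatorname{argmin}\{g(y)-\langle\lambda^k,By\rangle+\tfrac\beta2\|\alpha r^k+B(y-y^k)\|^2+\tfrac12\|y-y^k\|_{G_2}^2\},\\
\lambda^{k+1}&=\lambda^k-\beta\big(\alpha r^k+B(y^{k+1}-y^k)\big),
\end{aligned}\right. \tag{1.2}
$$
with $r^k=Ax^{k+1}+By^k-b$. We call the parameters *admissible* if $\alpha\in(0,2)$, $\beta>0$, $G_1,G_2\succeq0$, $G_1+A^\top A\succ0$ and $G_2+B^\top B\succ0$.

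For $G_1,G_2\succ0$, scheme (1.2) is the DP-GADMM of Fang et al. [1], and $G_2=0$ gives its singly proximal version. For $G_1=G_2=0$ it is the generalized ADMM of Eckstein and Bertsekas [2], which is the classical ADMM [3] when $\alpha=1$. We use the name DP-GADMM for all of these.

Yang and Han [4] proved linear convergence of the ADMM when $\partial f$ and $\partial g$ are piecewise linear. Peng, Liu, Zhang and Yao [5] proved the same for the DP-GADMM. Han, Sun and Zhang [6] obtained linear rates from calmness, and Yuan, Zeng and Zhang [7] verified conditions of this kind for structured models. Kang, Jiang and Yang [8] and Ding, Lu and Yang [9] proved linear convergence near strictly complementary solutions of conic programs.

Less is known without such conditions. Borwein, Li and Tam [10] gave sublinear upper bounds for Douglas–Rachford splitting on semialgebraic convex sets, with exponents depending on the degree and the ambient dimension. For alternating projections, Drusvyatskiy, Li and Wolkowicz [11] derived upper bounds from the error bound of Sturm [12], and Ochiai, Sekiguchi and Waki [13] computed exact rates for certain intersections. Kang and Yang [14] described slow regions of the ADMM for semidefinite programs by a local second-order model.

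The hypothesis in [4,5] has the attraction that it concerns only the functions, and not $A$, $B$, $b$ or the unknown solution. However, it excludes the Euclidean norm and the semidefinite cone, and hence the calibration problem on which the method is tested in [5]. This leads to our question: *given the building blocks of the objective, what is the best rate that holds for all linear constraints?*

We answer it for every semialgebraic block. Theorems 3.1 and 4.1 identify the exact exponent. The lower bound holds along individual runs, on a problem with a unique KKT point. Theorem 5.1 shows that the exponent is either independent of the number of blocks or exponentially small in it, with nothing in between. The linear case is in line with known sufficient conditions; our contribution concerns the sublinear cases.

Section 2 defines the invariant that governs the rate. Section 3 proves the upper bound, and Section 4 shows that it is attained. Section 5 proves the trichotomy. Section 6 treats standard blocks and the calibration problem, and Section 7 concludes.

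## 2. Preliminaries

All convex functions are closed and proper. We write $\iota_F$ for the indicator function of $F$, $h^*$ for the conjugate of $h$, and $\operatorname{zer}\varphi$ for the zero set of $\varphi$. For a polyhedral cone $K$ we put $g_K=\frac12\operatorname{dist}^2(\cdot,K)$. The notation $a\lesssim b$ means $a\le\kappa b$, where $\kappa$ is independent of the running index, small parameter or point.

For $u=(x,y,\lambda)$ let
$$
\Phi(u)=\big(\partial f(x)-A^\top\lambda,\ \partial g(y)-B^\top\lambda,\ Ax+By-b\big).
$$
The KKT set $\mathcal U^*=\Phi^{-1}(0)$ is closed and convex. We always assume that it is nonempty. We use the following known facts.

**Fact 1** ([15]). The distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. In particular, $\operatorname{dist}(\cdot,P\cap P')\lesssim\operatorname{dist}(\cdot,P)+\operatorname{dist}(\cdot,P')$ for intersecting polyhedra $P,P'$.

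**Fact 2** ([16, 11.14 and 12.30], [17]). A convex function $\psi$ has a piecewise linear subdifferential if and only if it is piecewise linear-quadratic (PLQ), and then $\psi^*$ is PLQ. If moreover $\min\psi=0$, then $\operatorname{zer}\psi$ is a polyhedron and $\operatorname{dist}^2(\cdot,\operatorname{zer}\psi)\lesssim\psi$ on bounded sets.

**Fact 3** ([18, Corollary 3], [19, Theorem 20.2]). Let a polyhedron $P$ meet a closed convex set $E$. If $P$ meets $\operatorname{ri}E$, then $\operatorname{dist}(\cdot,P\cap E)\lesssim\operatorname{dist}(\cdot,P)+\operatorname{dist}(\cdot,E)$ on bounded sets. Otherwise some affine function is nonpositive on $P$, nonnegative on $E$, and not identically zero on $E$.

**Fact 4** ([20]). A compact convex set is a polytope if all its intersections with two-dimensional affine planes are polytopes.

**Fact 5** ([21, Section 4]). Let $\omega(s,t)>0$ be semialgebraic in a parameter $s$ and in $t>0$. There is a finite set of rationals such that, for each $s$, $\omega(s,t)\sim ct^\gamma$ as $t\downarrow0$, with $c>0$ and $\gamma$ in this set. Also, semialgebraic families of nonempty sets have semialgebraic selections, and bounded semialgebraic curves are piecewise $C^2$ and have one-sided limits.

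Here a function is semialgebraic if its epigraph is. For a convex function $\varphi$ with $\min\varphi=0$, the *growth order* $\gamma(\varphi)$ is the least $\gamma\ge1$ such that $\operatorname{dist}(\cdot,\operatorname{zer}\varphi)^\gamma\lesssim\varphi$ on every bounded set.

**Lemma 2.1.** *On a semialgebraic family of such functions, the growth order exists and takes finitely many values, all rational. If $\gamma=\gamma(\varphi)>1$, there is a bounded semialgebraic curve $z(t)$ with $\operatorname{dist}(z(t),\operatorname{zer}\varphi)=t$ and $\varphi(z(t))=O(t^\gamma)$ as $t\downarrow0$.*

*Proof.* Apply Fact 5 to
$$
\omega(s,\rho,t)=\min\big\{t,\ \inf\{\varphi_s(z):\|z\|\le\rho,\ \operatorname{dist}(z,\operatorname{zer}\varphi_s)=t\}\big\},
$$
which is positive by lower semicontinuity. For fixed $s$, let $\gamma$ be the largest exponent over all $\rho$. The growth inequality holds near the zero set by Fact 5, and away from it by compactness. If $\gamma>1$, then for a maximizing $\rho$ and small $t$ the infimum is attained and equals $\omega$. A semialgebraic selection of minimizers gives the curve, which also excludes smaller exponents. ∎

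A *centred version* of a convex function $h$ on $\mathbb R^\nu$ is a function
$$
z\mapsto h(\bar x+z)-h(\bar x)-\langle\bar\xi,z\rangle,\qquad\bar\xi\in\partial h(\bar x).
$$
It is nonnegative and vanishes at $0$. Its conjugate is a centred version of $h^*$.

**Definition 2.1.** A *test function* of a semialgebraic convex function $h$ is a function $\varphi=f_0+g_K$ with $\operatorname{zer}\varphi=\{0\}$, where $f_0$ is a centred version of $h$ and $K$ is a polyhedral cone. We put
$$
\pi(h)=\max\big(\{2\}\cup\{\gamma(\varphi):\varphi\text{ a test function of }h\}\big),\qquad p(h)=\max\{\pi(h),\pi(h^*)\}.
$$

The maximum exists and is rational. Indeed, by Carathéodory's theorem $K$ is a finite union of cones $K_i$, each generated by at most $\nu$ vectors, and $\gamma(f_0+g_K)=\max_i\gamma(f_0+g_{K_i})$. The test functions with such cones form one semialgebraic family, so Lemma 2.1 applies.

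**Definition 2.2.** The class $\mathcal P(h)$ consists of the problems (1.1), of any size and with any $A,B,b$, for which $\mathcal U^*\neq\emptyset$ and the coordinates of $w=(x,y)$ can be split into $(w_1,w_0)$ so that
$$
f(x)+g(y)=h(w_1+a)+\langle c,w_1\rangle+h_0(w_0).
$$
Here $a,c$ are arbitrary vectors and $h_0$ is any convex PLQ function.

The function $h$ may itself be a separable sum whose terms are distributed between $f$ and $g$.

## 3. The convergence rate of the DP-GADMM

Fix admissible parameters. Both subproblems in (1.2) are strongly convex, so (1.2) defines a map $T:u^k\mapsto u^{k+1}$. As in [1,5], let
$$
\|u\|_H^2=\|x\|_{G_1}^2+\|y\|_{G_2}^2+\frac1{\alpha\beta}\|\lambda+\beta By\|^2-2\langle By,\lambda\rangle .
$$
The last two terms add up to at least $\frac{1-|1-\alpha|}{\alpha}(\beta\|By\|^2+\beta^{-1}\|\lambda\|^2)$. Hence $\|\cdot\|_H$ is a seminorm, and
$$
\|G_1x\|+\|y\|+\|\lambda\|\lesssim\|u\|_H\lesssim\|u\|. \tag{3.1}
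$$
The next lemma adapts standard estimates (see [1], and [22] for the argument in (iv)). Its constants do not depend on the starting point.

**Lemma 3.1.** *Let $u^k=T^ku^0$.*

(i) *$\|Tu-Tu'\|_H\le\|u-u'\|_H$ and $\|Tu-Tu'\|\lesssim\|u-u'\|_H$.*

(ii) *If $e\in\Phi(u)$, then $\|T^ku-u\|\lesssim k\|e\|$.*

(iii) *There are $e^k\in\Phi(u^k)$, $k\ge1$, such that for all $u^*\in\mathcal U^*$ and $k\ge2$,*
$$
\|e^k\|^2+\langle u^k-u^*,e^k\rangle\lesssim\|u^{k-2}-u^*\|_H^2-\|u^k-u^*\|_H^2 .
$$
*Both terms on the left are nonnegative.*

(iv) *The sequence converges to some $\bar u\in\mathcal U^*$, and $\|u^k-\bar u\|\lesssim\operatorname{dist}(u^k,\mathcal U^*)+\|e^k\|$.*

*Proof.* Write $\Delta x^k=x^{k+1}-x^k$, and similarly for $y$ and $\lambda$. Scheme (1.2) says that
$$
\begin{aligned}
\xi^{k+1}&:=A^\top(\lambda^k-\beta r^k)-G_1\Delta x^k\in\partial f(x^{k+1}),\\
\zeta^{k+1}&:=B^\top\lambda^{k+1}-G_2\Delta y^k\in\partial g(y^{k+1}),\\
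\Delta\lambda^k&+\beta B\Delta y^k=-\alpha\beta r^k .
\end{aligned} \tag{3.2}
$$

(i) In this part, let $u,u^+,r,\xi,\zeta$ denote differences of the corresponding quantities for one step of two runs. Put $s=\lambda+\beta By$. Then $s^+=s-\alpha\beta r$ and $Ax^+=r-By$, so
$$
2\langle Ax^+,\lambda-\beta r\rangle=\frac{\|s\|^2-\|s^+\|^2}{\alpha\beta}-(2-\alpha)\beta\|r\|^2-2\langle By,\lambda\rangle .
$$
Adding $2\langle By^+,\lambda^+\rangle$ and the proximal terms gives
$$
\|u\|_H^2-\|u^+\|_H^2=\|x^+-x\|_{G_1}^2+\|y^+-y\|_{G_2}^2+(2-\alpha)\beta\|r\|^2+2\langle x^+,\xi\rangle+2\langle y^+,\zeta\rangle. \tag{3.3}
$$
The last two terms are nonnegative by monotonicity, which proves the first claim. By (3.1) and (3.3), the vectors $G_1x^+$, $y^+$, $\lambda^+$ and $Ax^+=r-By$ are $O(\|u\|_H)$. The second claim follows because $G_1+A^\top A\succ0$.

(ii) Let $u^0=u$ and $e=(e_1,e_2,e_3)$. The first subproblem has the subgradient $e_1+\beta A^\top e_3$ at $x$, so strong convexity gives $\|\Delta x^0\|+\|r^0\|\lesssim\|e\|$. The second has the subgradient $e_2+\alpha\beta B^\top r^0$ at $y$. Thus $\|Tu-u\|\lesssim\|e\|$, and (i) bounds all later steps in the same way. In particular, KKT points are fixed by $T$.

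(iii) Put
$$
\begin{aligned}
e^{k+1}&=\big(\xi^{k+1}-A^\top\lambda^{k+1},\ \zeta^{k+1}-B^\top\lambda^{k+1},\ Ax^{k+1}+By^{k+1}-b\big)\\
&=\big(-A^\top(\Delta\lambda^k+\beta r^k)-G_1\Delta x^k,\ -G_2\Delta y^k,\ r^k+B\Delta y^k\big),
\end{aligned} \tag{3.4}
$$
and $D_k=\|\Delta x^k\|_{G_1}^2+\|\Delta y^k\|_{G_2}^2+(2-\alpha)\beta\|r^k\|^2$. Comparing with the constant run $u^*$ in (3.3) gives
$$
\|u^k-u^*\|_H^2-\|u^{k+1}-u^*\|_H^2=D_k+2\langle u^{k+1}-u^*,e^{k+1}\rangle,
$$
where the inner product is nonnegative. For $k\ge1$, monotonicity of $\partial g$ yields
$$
\langle B\Delta y^k,\Delta\lambda^k\rangle\ge\langle\Delta y^k,G_2(\Delta y^k-\Delta y^{k-1})\rangle\ge-\tfrac14\|\Delta y^{k-1}\|_{G_2}^2 .
$$
Squaring the last line of (3.2), we get $\|\Delta\lambda^k\|^2+\|B\Delta y^k\|^2\lesssim D_k+D_{k-1}$. By (3.4), $\|e^{k+1}\|^2\lesssim D_k+D_{k-1}$, and (iii) follows.

(iv) The sequence is bounded by (i), and $e^k\to0$ by (iii). Since $\Phi$ has closed graph, there is a cluster point $\bar u\in\mathcal U^*$, and (i) gives $u^k\to\bar u$. For each $u^*\in\mathcal U^*$ we have $\|\bar u-u^*\|_H\le\|u^k-u^*\|_H$. Hence $\|u^k-\bar u\|_H\le2\|u^k-u^*\|_H$. Now use (3.1) and $A(x^k-\bar x)=e_3^k-B(y^k-\bar y)$. ∎

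By part (iv), growth of the objective is needed only in directions that are not tangent to the solution set. The test functions supply exactly this.

**Lemma 3.2.** *Let $h_1$ be a centred version of $h$, let $h_0\ge0$ be convex PLQ with $h_0(0)=0$, and let $S$ be a subspace. Put $\psi(w)=h_1(w_1)+h_0(w_0)+\operatorname{dist}^2(w,S)$. If $p\ge\pi(h)$, $t_j\downarrow0$, $w^j/t_j\to d$ and $\psi(w^j)=o(t_j^p)$, then $d\in\operatorname{cl\,cone}(\operatorname{zer}\psi)$.*

*Proof.* Suppose not. Choose a polyhedral cone $K_0$ with $d\in\operatorname{int}K_0$ and $K_0\cap\operatorname{zer}\psi=\{0\}$. The zero set $P$ of $h_0(w_0)+\operatorname{dist}^2(w,S)$ is a polyhedron containing $0$. Put $K'=K_0\cap\operatorname{cone}P$. For large $j$ we have $w^j\in K_0$, so Facts 1 and 2 give $\operatorname{dist}^2(w^j,K')=o(t_j^p)$. In particular $d\in K'$.

If $w\in K'$ and $h_1(w_1)=0$, then a small positive multiple of $w$ lies in $K_0\cap\operatorname{zer}\psi$, so $w=0$. It follows that $d_1\ne0$, and that the image $K$ of $K'$ under $w\mapsto w_1$ defines a test function $\varphi=h_1+g_K$. But $\varphi(w_1^j)=o(\|w_1^j\|^p)$, which contradicts $\gamma(\varphi)\le p$. ∎

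**Theorem 3.1.** *Let $h$ be semialgebraic and convex, and let $p=p(h)$. For every problem in $\mathcal P(h)$, all admissible parameters and every starting point, the DP-GADMM converges to a KKT point $\bar u$. If $p=2$, then $\|u^k-\bar u\|=O(\tau^k)$ for some $\tau\in(0,1)$. If $p>2$, then*
$$
\|u^k-\bar u\|=O\big(k^{-1/(p-2)}\big).
$$

*Proof.* Replace $f$ and $g$ by their centred versions at $(\bar x,A^\top\bar\lambda)$ and $(\bar y,B^\top\bar\lambda)$, and replace $b$ by $0$. This translates the iterates by $-\bar u$. We may therefore assume that $\bar u=0$ and that the objective is $\Psi(w)=h_1(w_1)+h_0(w_0)$, with $h_1,h_0$ as in Lemma 3.2.

Let $M=[A\ B]$, $\eta^k=(\xi^k,\zeta^k)\in\partial\Psi(w^k)$ and $\varepsilon_k=\|e^k\|^2+\langle u^k,e^k\rangle$. Then
$$
e^k=(\eta^k-M^\top\lambda^k,\ Mw^k),\qquad\langle u^k,e^k\rangle=\langle w^k,\eta^k\rangle=\Psi(w^k)+\Psi^*(\eta^k).
$$
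With $\psi=\Psi+\operatorname{dist}^2(\cdot,\ker M)$ and $\psi_*=\Psi^*+\operatorname{dist}^2(\cdot,\operatorname{ran}M^\top)$, this gives
$$
\psi(w^k)+\psi_*(\eta^k)\lesssim\varepsilon_k .
$$
Put $W=\operatorname{zer}\psi$ and $\Lambda=\{\lambda:M^\top\lambda\in\operatorname{zer}\psi_*\}$. Both $W\times\{0\}$ and $\{0\}\times\Lambda$ lie in $\mathcal U^*$.

We claim that $\|u^k\|^p\lesssim\varepsilon_k$ for large $k$. Otherwise, along a subsequence, $t_k=\|u^k\|>0$, $\varepsilon_k=o(t_k^p)$ and $u^k/t_k\to(d,d')$. Then $\|e^k\|=o(t_k)$ and $\eta^k/t_k\to M^\top d'$. Lemma 3.2, applied to $h$ and to $h^*$, gives $d\in\operatorname{cl\,cone}W$ and $M^\top d'\in\operatorname{cl\,cone}(M^\top\Lambda)$. Since $\Lambda+\ker M^\top=\Lambda$, we get $d'\in\operatorname{cl\,cone}\Lambda$. Thus $(d,d')$ is tangent to the convex set $\mathcal U^*$ at $0$, and $\operatorname{dist}(u^k,\mathcal U^*)=o(t_k)$. This contradicts Lemma 3.1(iv).

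Let $a_j=\|u^{2j}\|_H^2$. The claim and Lemma 3.1(iii) give $c>0$ such that
$$
a_j-a_{j+1}\ge c\,a_{j+1}^{p/2}\quad\text{for large }j.
$$
For $p=2$ this is geometric decay. For $p>2$, put $s=p/2-1$; we may assume that all $a_j>0$. If $a_{j+1}\le a_j/2$, then $a_{j+1}^{-s}-a_j^{-s}\ge(2^s-1)a_0^{-s}$. Otherwise
$$
a_{j+1}^{-s}-a_j^{-s}\ge s\,a_j^{-s-1}(a_j-a_{j+1})\ge sc\,2^{-s-1}.
$$
Hence $a_j=O(j^{-1/s})$. Lemma 3.1(i) converts these bounds into the stated ones. ∎

**Remark 3.1.** For PLQ functions $h$, Fact 2 gives $p(h)=2$. In this case Theorem 3.1 recovers the linear convergence of the iterates in [4,5].

## 4. The sharpness of the convergence rate

Let $\varphi=f_0+g_K$ be a test function and let $p>2$ be rational. Denote by $Z_p(\varphi)$ the set of all limits of $z_j/t_j$, where $t_j\downarrow0$ and $\varphi(z_j)=O(t_j^p)$. Clearly $Z_p(\varphi)\subset K$. Every $d\in Z_p(\varphi)$ comes from a curve:
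$$
z(t)=td+o(t),\qquad\varphi(z(t))\le\kappa t^p\quad\text{for all small }t>0. \tag{4.1}
$$
Indeed, for suitable $\kappa$ the bounded semialgebraic function $t^{-1}\operatorname{dist}(td,\{\varphi\le\kappa t^p\})$ tends to $0$ along a sequence, so its limit is $0$.

We first arrange that there is only one slow direction.

**Lemma 4.1.** *If $p=\pi(h)>2$, then $h$ has a test function $\varphi$ such that $Z_p(\varphi)$ spans a line.*

*Proof.* By Lemma 2.1, some test function $\varphi=f_0+g_K$ has $Z_p(\varphi)\ne\{0\}$. Choose one with $\dim K$ minimal. Suppose that $d,d'\in Z_p(\varphi)$ are linearly independent, and take a linear form $\ell$ with $\ell(d)=1$ and $\ell(d')=-1$. The segment joining the two curves (4.1) at time $t$ meets $\ker\ell$ at a point $z(t)=t(d+d')/2+o(t)$. By convexity, $\varphi(z(t))=O(t^p)$.

Let $K'=K\cap\ker\ell$. Fact 1 gives $g_{K'}(z(t))=O(t^p)$. Hence $f_0+g_{K'}$ is a test function with $(d+d')/2\in Z_p(f_0+g_{K'})$. Since $\dim K'<\dim K$, this is a contradiction. ∎

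With $\varphi$ we associate two problems, each with a linear map $J$:
$$
\min\ f_0(x)+g_K(y)\quad\text{s.t.}\quad x-y=0,\qquad Jz=(z,z,0); \tag{4.2}
$$
$$
\min\ f_0^*(x)+g_K^*(-y)\quad\text{s.t.}\quad x-y=0,\qquad Jz=(0,0,z). \tag{4.3}
$$

**Lemma 4.2.** *For each of (4.2) and (4.3), $\mathcal U^*=\{0\}$ and the following hold.*

(i) *If $e\in\Phi(u)$, there is $z$ with $\|u-Jz\|^2+\varphi(z)\lesssim\|e\|^2+\langle u,e\rangle$.*

(ii) *If $\eta\in\partial\varphi(z)$, there are $u$ and $e\in\Phi(u)$ with $\|e\|=\|\eta\|$ and $\|u-Jz\|\lesssim\sqrt{\varphi(z)}+\|\eta\|$.*

*Proof.* Let $\Pi$ be the projection onto the polar cone of $K$. Then $\nabla g_K=\Pi$ and $\langle z,\Pi z\rangle=\|\Pi z\|^2=2g_K(z)$.

(i) Write $e=(\xi-\lambda,\zeta+\lambda,x-y)$, where $\xi,\zeta$ are subgradients of the two objective terms. Then $\langle u,e\rangle=\langle x,\xi\rangle+\langle y,\zeta\rangle$.

For (4.2) we have $\zeta=\Pi y$, so $\langle u,e\rangle\ge f_0(x)+\|\Pi y\|^2$. Also $\|\Pi x\|$ and $\|\lambda\|$ are at most $\|\Pi y\|+\|e\|$. Take $z=x$.

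For (4.3) we have $x\in\partial f_0(\xi)$ and $-y=\Pi(-\zeta)$, so $\langle u,e\rangle\ge f_0(\xi)+\|y\|^2$. Also $\|x\|\le\|y\|+\|e\|$ and
$$
\|\Pi\xi\|\le\|y\|+2\|e\|. \tag{4.4}
$$
Take $z=\xi$.

(ii) Write $\eta=s+\Pi z$ with $s\in\partial f_0(z)$. For (4.2) take $u=(z,z,-\Pi z)$ and $e=(\eta,0,0)$. For (4.3) take $u=(s,-\Pi z,z)$ and $e=(0,0,\eta)$.

Finally, $0$ is a KKT point, and (i) with $e=0$ shows that there is no other. ∎

Points with small residual show only that a run can be slow for a while. The next lemma shows that the run keeps returning to the slow direction, so that it is slow forever.

**Lemma 4.3.** *Suppose that $p>2$ and $Z_p(\varphi)$ spans a line. For each of (4.2) and (4.3) and all admissible parameters, every neighbourhood of $0$ contains a nonempty open set of starting points for which $\|u^k\|\gtrsim k^{-1/(p-2)}$.*

*Proof.* Take $0\ne d\in Z_p(\varphi)$ and put $v=Jd$. By (3.1), $\|v\|_H>0$. Write $|u|=\|u\|_H/\|v\|_H$, and call $u$ *$t$-aligned* if $|u-tv|\le t/10$. We show that there are $c_0,\bar t>0$ with the following property.

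(∗) If $0<t\le\bar t$ and $u^0$ is $t$-aligned, then $u^j$ is $t'$-aligned for some $j\ge c_0t^{2-p}$ and some $t'\ge t/2$.

*Step 1: the run stays near $tv$.* Let $z(t)$ be as in (4.1), let $\mu>0$, and let $z'$ minimize
$$
\varphi+\kappa\mu^{-2}t^{p-2}\|\cdot-z(t)\|^2 .
$$
Comparison with $z(t)$ gives $\varphi(z')\le\kappa t^p$ and $\|z'-z(t)\|\le\mu t$. Optimality gives $\eta\in\partial\varphi(z')$ with $\|\eta\|\le2\kappa\mu^{-1}t^{p-1}$. The point $\hat u$ supplied by Lemma 4.2(ii) satisfies $\|\hat u-Jz'\|=o(t)$.

Fix $\mu$ so small that $|\hat u-tv|\le t/100$ for all small $t$. By Lemma 3.1(ii), there is $c_0>0$ such that, with $N=\lceil c_0t^{2-p}\rceil$ and $t$ small, $|T^j\hat u-\hat u|\le t/100$ for $j\le2N$. Lemma 3.1(i) now gives
$$
|u^j-tv|\le|u^0-\hat u|+|T^j\hat u-\hat u|+|\hat u-tv|\le\tfrac{13}{100}t\qquad(j\le2N). \tag{4.5}
$$

*Step 2: the run returns to the line $\mathbb Rv$.* Summing Lemma 3.1(iii), we find $j\in(N,2N]$ with
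$$
\|e^j\|^2+\langle u^j,e^j\rangle\lesssim t^2/N\lesssim t^p .
$$
By Lemma 4.2(i), there is $z$ with $\|u^j-Jz\|^2+\varphi(z)\lesssim t^p$. Also $\|z\|\lesssim t$ by Lemma 3.1(i). The constants are independent of $t$ and $u^0$. Since $Z_p(\varphi)\subset\mathbb Rd$, compactness gives $\operatorname{dist}(z,\mathbb Rd)=o(t)$, uniformly in $u^0$.

So for small $t$ there is $t'$ with $|u^j-t'v|\le t/100$. By (4.5), $t'\ge t/2$. This proves (∗).

*Step 3: repetition.* Let $t_0\le\bar t/2$ and let $u^0$ be $t_0$-aligned. Such points fill a neighbourhood of $t_0v$. Whenever an iterate $u^k$ is $t$-aligned, we have $t\le\frac{10}9|u^k|\le\frac{10}9|u^0|\le\bar t$. So (∗) can be applied indefinitely. It yields $0=k_0<k_1<\cdots$ such that $u^{k_i}$ is $t_i$-aligned, $t_{i+1}\ge t_i/2$ and $k_{i+1}\ge c_0t_i^{2-p}$. For $i\ge1$ and $k_i\le k\le k_{i+1}$,
$$
|u^k|\ge|u^{k_{i+1}}|\ge\tfrac9{10}t_{i+1}\ge\tfrac15t_{i-1}\ge\tfrac15(c_0/k)^{1/(p-2)} .\qquad∎
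$$

**Theorem 4.1.** *Let $h$ be semialgebraic and convex with $p=p(h)>2$. There is a problem in $\mathcal P(h)$, with constraint $x-y=0$ and a unique KKT point $u^*$, that has the following property. For all admissible parameters, there is a nonempty open set of starting points for which*
$$
k^{-1/(p-2)}\lesssim\|u^k-u^*\|\lesssim k^{-1/(p-2)} .
$$

*Proof.* If $p=\pi(h)$, apply Lemma 4.1 to $h$ and use (4.2). If $p=\pi(h^*)$, apply it to $h^*$ and use (4.3). In both cases the first objective term is a centred version of $h$ and the second is PLQ. Lemma 4.3 and Theorem 3.1 give the two bounds. ∎

**Remark 4.1.** The problem is chosen before the parameters. On it, no fixed relaxation factor, penalty or proximal matrix improves the exponent.

## 5. The convergence rate for sums of blocks

Let $h$ be a semialgebraic convex function on $\mathbb R^\nu$, and let $h^{\oplus m}(z^1,\dots,z^m)=\sum_ih(z^i)$. Put
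$$
\pi_m(h)=\pi(h^{\oplus m}),\qquad p_m=p(h^{\oplus m})=\max\{\pi_m(h),\pi_m(h^*)\}.
$$
By Theorems 3.1 and 4.1, $p_m$ determines the worst-case rate for $m$ copies of $h$. We now estimate it by invariants of a single copy.

A *flat* of $h$ is a nonempty set $\partial h^*(\xi)=\operatorname{argmin}(h-\langle\xi,\cdot\rangle)$. A closed convex set $F$ is *boundedly polyhedral* if its intersection with every bounded box is a polytope. It is *amenable* if, for each face $E$, $\operatorname{dist}(\cdot,E)\lesssim\operatorname{dist}(\cdot,\operatorname{aff}E)$ on bounded subsets of $F$. All spectrahedra are amenable [23,24].

A *chain* from a closed convex set $E_0$ is a sequence $E_0\supsetneq E_1\supsetneq\dots\supsetneq E_l\ne\emptyset$, $l\ge0$, in which $E_i=E_{i-1}\cap\operatorname{zer}\ell_i$ for an affine function $\ell_i$ that is nonnegative on $E_{i-1}$. Its *weight* is $\prod_i\gamma_i$, where $\gamma_i=\gamma(\ell_i+\iota_{E_{i-1}})$. We define three numbers.

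- $\sigma(h)$ is the maximum of $2$ and the growth orders of the centred versions of $h$.
- $\theta(h)$ is the largest weight of a chain from a flat of $h$.
- $q_m(h)$ is the largest growth order of $\operatorname{dist}(\cdot,F)+\operatorname{dist}(\cdot,K)$. Here $F$ is a translate of a product of $m$ flats of $h$, and $K$ is a polyhedral cone with $F\cap K=\{0\}$.

These maxima exist and are rational by Lemma 2.1. For $\theta$ one uses $l\le\nu$, and for $q_m$ the argument after Definition 2.1. If $q=q_m(h)>1$, we may project the curve of Lemma 2.1 onto $F$. This gives a pair $(F,K)$ and a unit vector $d$ with
$$
z(t)=td+o(t)\in F,\qquad\operatorname{dist}(z(t),K)=O(t^q). \tag{5.1}
$$
We write $\operatorname{dist}_1$ for the distance in the $1$-norm. For a polyhedral cone $K$, the epigraph of $\operatorname{dist}_1(\cdot,K)$ is a polyhedral cone.

The second assertion of the next lemma is a facial reduction argument in the manner of Sturm [12] and Lourenço [23].

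**Lemma 5.1.** *We have $2q_m(h)\le\pi_m(h)\le\sigma(h)q_m(h)$ and $q_m(h)\le\theta(h)^m$.*

*Proof.* The zero sets of the centred versions $f_0$ of $h^{\oplus m}$ are exactly the translates $F\ni0$ of products of $m$ flats. On bounded sets,
$$
\big(\operatorname{dist}(\cdot,F)+\operatorname{dist}(\cdot,K)\big)^{\sigma(h)}\lesssim f_0+g_K .
$$
Along the curve (5.1), $f_0+g_K=O(t^{2q})$. This proves the first assertion, whose lower bound is trivial when $q_m=1$.

Let $\theta[E]$ be the largest weight of a chain from $E$. We show by induction on $\dim E$ that, if a polyhedron $P$ meets a product $E=\prod_iE^i$ of closed convex semialgebraic sets, then on bounded sets
$$
\operatorname{dist}(z,P\cap E)^{\prod_i\theta[E^i]}\lesssim\varepsilon:=\operatorname{dist}(z,P)+\operatorname{dist}(z,E). \tag{5.2}
$$
If $P$ meets $\operatorname{ri}E$, this follows from Fact 3. Otherwise let $\ell$ be the affine function of Fact 3. It vanishes at a point $z_0\in P\cap E$. Write $\ell(z)=\sum_i\ell^i(z^i)$ with $\ell^i(z_0^i)=0$. Varying one block at a time shows that $\ell^i\ge0$ on $E^i$.

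Put $\tilde E^i=E^i\cap\operatorname{zer}\ell^i$, $\tilde E=\prod_i\tilde E^i$ and $\gamma^i=\gamma(\ell^i+\iota_{E^i})$. Then $P\cap\tilde E=P\cap E$, $\dim\tilde E<\dim E$ and $\gamma^i\theta[\tilde E^i]\le\theta[E^i]$. The projection $\hat z$ of $z$ onto $E$ satisfies $0\le\ell^i(\hat z^i)\le\ell(\hat z)\lesssim\varepsilon$. Hence $\operatorname{dist}(z,\tilde E)^{\prod_i\gamma^i}\lesssim\varepsilon$. The induction hypothesis for $\tilde E$ gives (5.2). Taking $P=K$ and $E=F$ proves the second assertion. ∎

**Lemma 5.2.** *If all flats of $h$ are boundedly polyhedral, then $\theta(h)=1$ and $\pi_m(h)=\sigma(h)$ for all $m$.*

*Proof.* Fact 1 gives $\theta(h)=1$, so $\pi_m\le\sigma$ by Lemma 5.1. Cones of the form $K\times\{0\}$ show that $\pi_m\ge\pi_1$. It remains to prove $\pi_1\ge\sigma$ when $\sigma>2$.

By Lemma 2.1, there are a centred version $f_0$ with zero set $F$ and a bounded sequence $x_j$ such that $t_j=\operatorname{dist}(x_j,F)\downarrow0$ and $f_0(x_j)=O(t_j^\sigma)$. Write $x_j=y_j+t_jd_j$, where $y_j$ is the projection onto $F$. Let $Q$ be a bounded box containing all $y_j$. After passing to a subsequence, $d_j\to d$ and all $y_j$ lie in the relative interior of one face $E$ of the polytope $F\cap Q$.

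Fix $x^\circ\in\operatorname{ri}E$. The form $\langle d_j,\cdot\rangle$ is maximized over $F$ at $y_j$, so it is constant on $E$. Hence $d_j$ and $d$ are normal to $F$ at $x^\circ$. For a small fixed $\mu>0$, all points $y_j'=(x^\circ-\mu y_j)/(1-\mu)$ lie in $E$. By convexity,
$$
f_0(x^\circ+\mu t_jd_j)=f_0\big(\mu x_j+(1-\mu)y_j'\big)=O(t_j^\sigma).
$$
Choose a polyhedral cone $K$ with $d\in\operatorname{int}K$ and $\langle d,\cdot\rangle>0$ on $K\setminus\{0\}$. Then $f_0(x^\circ+\cdot)+g_K$ is a test function with growth order at least $\sigma$. ∎

**Lemma 5.3.** *If some flat of $h$ is not boundedly polyhedral, then $q_1\ge2$ and $q_{m+m'}\ge q_mq_{m'}$ for all $m,m'\ge1$.*

*Proof.* Let $F$ be such a flat. By Fact 4, there are a bounded box $Q$ and a plane $V$ such that $F\cap Q\cap V$ is not a polytope. Its boundary in $V$ consists of finitely many points and $C^2$ arcs, so it contains an arc of nonzero curvature. Choose a point $\bar x$ of this arc that is not on the boundary of the polygon $Q\cap V$. The tangent line $\bar x+K$ meets $F$ only at $\bar x$: this holds near $\bar x$, and hence everywhere by convexity. The arc shows that $q_1\ge2$.

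Now let $(F,K,z,d)$ and $(F',K',z',d')$ satisfy (5.1) with exponents $q,q'>1$. Define the polyhedral cone
$$
K''=\{(z,z'):z'\in K',\ \operatorname{dist}_1(z,K)\le\langle d',z'\rangle\}.
$$
A point of $(F\times F')\cap K''$ has $z'=0$, hence $z\in K$, and hence $z=0$. Consider the curve $(z(t),z'(\kappa t^q))$ with $\kappa$ large. Projecting its second component onto $K'$ moves it by $O(t^{qq'})$ and puts it in $K''$. So the new pair has growth order at least $qq'$. By induction all $q_m$ exceed $1$, and the inequality follows. ∎

For amenable flats, facial reduction is sharp up to a factor independent of $m$. The construction passes through the first step of a chain in all blocks, then through the second step in all blocks, and so on. The steps are placed on widely separated scales so that they do not interfere.

**Lemma 5.4.** *If all flats of $h$ are amenable, then $q_m(h)\ge\theta(h)^{m-\nu}$.*

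*Proof.* We may assume that $\theta=\theta(h)>1$. By Lemmas 5.2 and 5.3, there are a translated flat $F_0$ and a polyhedral cone $K_0$ with $F_0\cap K_0=\{0\}$, and a curve $y(s)=sd+o(s)\in F_0$ with $\|d\|=1$ and $\operatorname{dist}_1(y(s),K_0)=O(s^2)$.

Take a chain $E_0\supsetneq\dots\supsetneq E_l$ of weight $\theta$ from a flat, translated so that $0\in E_l$. The $\ell_i$ are then linear. For each $i$ there are a bounded curve $z_i(\tau)\in E_{i-1}$ and a linear form $n_i$ vanishing on $E_i$ such that, for small $\tau$,
$$
\ell_i(z_i(\tau))=O(\tau^{\gamma_i}),\qquad n_i(z_i(\tau))\ge\tau .
$$
If $\gamma_i=1$, take $z_i(\tau)=\tau z$ with $z\in E_{i-1}\setminus E_i$, and let $n_i$ be a multiple of $\ell_i$. If $\gamma_i>1$, take the curve of Lemma 2.1. By amenability, its component orthogonal to $\operatorname{span}E_i$ has norm $\gtrsim\tau$. The direction of that component converges, and a multiple of the limit defines $n_i$.

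We use blocks $z^1,\dots,z^m\in E_0$ and $y^1,\dots,y^l\in F_0$, and put $y^0=0$. For a constant $\kappa>0$, let $K$ be the polyhedral cone defined by
$$
\begin{aligned}
\ell_i(z^1)&\le\kappa\langle d,y^{i-1}\rangle&&(1\le i\le l),\\
\ell_i(z^{j+1})&\le\kappa\,n_i(z^j)&&(1\le i\le l,\ 1\le j<m),\\
\operatorname{dist}_1(y^i,K_0)&\le\kappa\,n_i(z^m)&&(1\le i\le l),\\
\|z^j\|_1&\le\kappa\langle d,y^l\rangle&&(1\le j\le m).
\end{aligned}
$$
This cone meets $E_0^m\times F_0^l$ only at $0$. Indeed, suppose that $y^{i-1}=0$ and all $z^j\in E_{i-1}$. The first two lines give successively $z^1,\dots,z^m\in E_i$, and the third gives $y^i=0$. By induction $y^l=0$, and the last line gives $z^j=0$ for all $j$.

Now put $s_l=t$, $s_{i-1}=s_i^{1+\gamma_i^m}$ and $\tau_{ij}=s_i^{\gamma_i^{m-j}}$ for $0\le j\le m$. Thus $s_{i-1}=s_i\tau_{i0}\le s_i\tau_{ij}$ and $\tau_{ij}^{\gamma_i}=\tau_{i,j-1}$. For a small fixed $\mu\in(0,1)$, define
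$$
y^i=y(s_i),\qquad z^j=\sum_{i=1}^l\mu^{l-i}s_i\,z_i(\tau_{ij}).
$$
For small $t$ we have $z^j\in E_0$, by convexity and $0\in E_0$. The forms $\ell_i$ and $n_i$ vanish on the summands with index greater than $i$. The summands with smaller index add up to $O(\mu^{l-i+1}s_{i-1})$, with a constant independent of $\mu$. So if $\mu$ is small enough,
$$
\ell_i(z^j)=O(s_i\tau_{i,j-1}),\qquad n_i(z^j)\ge\tfrac12\mu^{l-i}s_i\tau_{ij}.
$$
Note that $s_i\tau_{im}=s_i^2$ and $z^j=O(t)$. For large $\kappa$, every inequality defining $K$ therefore holds, except that $\ell_1(z^1)\le0$ may be violated by $O(s_0)$.

By Fact 1, this point is within $O(s_0)$ of $K$, while its norm is of order $t$. Hence $q_{m+l}\ge\prod_i(1+\gamma_i^m)\ge\theta^m$ for all $m\ge1$. The lemma follows from $l\le\nu$ and $q_m\ge1$. ∎

**Theorem 5.1.** *Let $h$ be a semialgebraic convex function on $\mathbb R^\nu$. Put $\bar\sigma=\max\{\sigma(h),\sigma(h^*)\}$ and $\bar\theta=\max\{\theta(h),\theta(h^*)\}$. Exactly one of the following describes the DP-GADMM on the classes $\mathcal P(h^{\oplus m})$.*

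(I) *All sets $\partial h(x)$ and $\partial h^*(\xi)$ are boundedly polyhedral, and $\bar\sigma=2$. Then every run converges linearly, for every $m$.*

(II) *All these sets are boundedly polyhedral, and $\bar\sigma>2$. Then the exact worst-case rate is $k^{-1/(\bar\sigma-2)}$, for every $m$.*

(III) *One of these sets is not boundedly polyhedral. Then the exact worst-case rate is $k^{-1/(p_m-2)}$, where*
$$
2^{m+1}\le p_m\le\bar\sigma\,\bar\theta^{\,m},
$$
*and $p_m^{1/m}$ converges. If all these sets are amenable, then also $p_m\ge2\,\bar\theta^{\,m-\nu}$, so $p_m$ has exact order $\bar\theta^{\,m}$.*

*Proof.* The nonempty sets in question are the flats of $h^*$ and of $h$. In cases (I) and (II), Lemma 5.2 gives $p_m=\bar\sigma$. In case (III), the bounds follow from Lemmas 5.1, 5.3 and 5.4. For each of $h$ and $h^*$, the sequence $\pi_m^{1/m}$ converges, either by Lemma 5.2 or by Lemmas 5.1 and 5.3 and Fekete's lemma. Theorems 3.1 and 4.1 turn these statements into rates. ∎

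**Remark 5.1.** The exponents do not depend on the size of $A$, $B$ or the PLQ part. In case (III), Theorem 4.1 shows that uniqueness of the solution and of the multiplier does not prevent the exponential loss.

## 6. Examples and the calibration of correlation matrices

**Corollary 6.1.** *The following values are exact for all $m\ge1$.*

| Block $h$ | $p_m$ |
|---|---|
| $\lvert x\rvert^s$ on $\mathbb R$, with $s>1$ rational | $\max\{s,\,s/(s-1)\}$ |
| Euclidean norm, or indicator of its unit ball, $\nu\ge2$ | $2^{m+1}$ |
| Moreau envelope of the Euclidean norm (Huber function) | $2$ |
| $\iota_{S^n_+}$ or $\frac12\lVert\cdot\rVert^2+\iota_{S^n_+}$, $n\ge2$ | $2^{m(n-1)+1}$ |

*Proof.* In the first row all flats are points and $\sigma(|\cdot|^s)=\max\{2,s\}$. The conjugate is a multiple of $|\cdot|^{s/(s-1)}$, so Lemma 5.2 applies to both functions.

For the second row, let $\|\xi\|=1$. Then
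$$
2\|x\|(\|x\|-\langle\xi,x\rangle)=\big\|x-\|x\|\xi\big\|^2,\qquad1-\langle\xi,x\rangle\ge\tfrac12\|x-\xi\|^2\quad\text{if }\|x\|\le1 .
$$
For $\|\xi\|<1$, the function $\|\cdot\|-\langle\xi,\cdot\rangle$ grows linearly. Thus $\bar\sigma=2$. The flats of the norm are rays and a point, while those of its conjugate are points and the ball. So $\bar\theta=2$, and the bounds in case (III) coincide.

Next consider $\iota_{S^n_+}$, whose conjugate is $\iota_{-S^n_+}$. The faces of $S^n_+$ are copies of $S^j_+$. For $S\succeq0$, the inequalities $X_{ij}^2\le X_{ii}X_{jj}$ in an eigenbasis of $S$ give
$$
\operatorname{dist}^2(X,S^n_+\cap S^\perp)\lesssim\langle S,X\rangle
$$
on bounded subsets of $S^n_+$. A step of a chain that ends at $\{0\}$ has growth order $1$. So $\bar\sigma=2$ and $\bar\theta\le2^{n-1}$.

For the reverse bound we use an example of the type given in [12]. Let $\mathbf e_i$ denote the coordinate vectors. The set $S^n_+-\mathbf e_1\mathbf e_1^\top$ meets
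$$
K=\{Z:Z_{11}=Z_{nn}=0,\ Z_{ii}=Z_{1,i+1}\text{ for }2\le i<n\}
$$
only at $0$. With $a=(1,t,t^2,t^4,\dots,t^{2^{n-2}})$, the matrix $aa^\top-\mathbf e_1\mathbf e_1^\top$ is within $t^{2^{n-1}}$ of $K$. Hence $q_1\ge2^{n-1}$, and Lemmas 5.1 and 5.3 give the stated value.

Finally, let $\tilde h=h+\frac12\|\cdot\|^2$. By strong convexity, $\pi_m(\tilde h)=2$. The centred versions of $\tilde h^*$ are the Moreau envelopes of those of $h^*$. Taking the envelope preserves the zero set and preserves quadratic growth on bounded sets. Applying this to the indicators of the ball and of $S^n_+$ gives the remaining entries. ∎

We turn to the test problem of [5]. For a symmetric matrix $C$ of order $n$ and entrywise bounds $H_L,H_U$, it reads
$$
\min\ \tfrac12\|X-C\|^2+\tfrac12\|Y-C\|^2\quad\text{s.t.}\quad X-Y=0,\quad X\succeq0,\quad H_L\le Y\le H_U. \tag{6.1}
$$
Corollary 6.1 gives an upper bound. A lower bound needs a new construction, because only entrywise constraints are available.

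Let $l\ge3$ and $q=2^{l-1}$. Consider Gram matrices of $3l-1$ vectors $a_1,\dots,a_l$, $b_1,\dots,b_l$, $c_2,\dots,c_l$. Let $\bar\Gamma$ be the one with $a_i=b_i=\mathbf e_i$ and $c_i=\mathbf e_{i-1}+\mathbf e_i$. We call an entry *pinned* if it is diagonal or is one of
$$
\langle a_i,a_j\rangle,\quad\langle b_i,b_j\rangle,\quad\langle a_1,b_1\rangle,\quad\langle c_i,a_{i-1}\rangle,\quad\langle c_i,a_i\rangle,\quad\langle c_i,b_i\rangle .
$$

**Lemma 6.1.** *There is a matrix $D\ne0$ with the following property as $t\downarrow0$. If $\Gamma\succeq0$ and the pinned entries of $\Gamma-\bar\Gamma$ are $O(t^q)$, then $\Gamma-\bar\Gamma=sD+O(t^{3/2})$ with $s=O(t)$. Moreover, such matrices $\Gamma$ exist with $s=t$.*

*Proof.* The pinned entries give $\|c_i-a_{i-1}-a_i\|=O(t^{q/2})$ and $\|a_1-b_1\|=O(t^{q/2})$. Put $W_{ij}=\langle a_i,b_j\rangle$. The entry $\langle c_i,b_i\rangle$ gives
$$
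W_{i-1,i}+W_{ii}=1+O(t^{q/2}). \tag{6.2}
$$
Also $W_{i-1,i}=\langle a_{i-1}-b_{i-1},b_i\rangle+O(t^q)$. Therefore
$$
\|a_i-b_i\|^2=2-2W_{ii}+O(t^q)\lesssim\|a_{i-1}-b_{i-1}\|+t^{q/2},
$$
and by induction $\|a_i-b_i\|=O(t^{q/2^i})$.

It follows that all entries of $W-I$ are $O(t^2)$, except those in positions $(l-1,l)$, $(l,l-1)$ and $(l,l)$. We have $s:=W_{l-1,l}=O(t)$, and (6.2) gives $W_{ll}=1-s+O(t^2)$. Expanding $\langle a_{l-1}-b_{l-1},a_l-b_l\rangle=O(t^{3/2})$ gives $W_{l,l-1}=-s+O(t^{3/2})$. Since $c_i=a_{i-1}+a_i+O(t^2)$, the other entries of $\Gamma$ are determined linearly up to $O(t^2)$. This defines $D$ and proves the first claim.

For the second, put $\delta_{l+1}=0$, $\delta_l=t$ and $\delta_i=3\delta_{i+1}^2$ for $i<l$. Let $W=I+V$, where $V$ is tridiagonal with $V_{ii}=-\delta_i$ and $V_{i-1,i}=-V_{i,i-1}=\delta_i$. For small $t$,
$$
\|Vz\|^2\le3\sum_i(2\delta_i^2+\delta_{i+1}^2)z_i^2\le2\sum_i\delta_iz_i^2=-2\langle z,Vz\rangle .
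$$
Thus $\|W\|\le1$, and there are orthonormal systems $(a_i)$ and $(b_j)$ with $\langle a_i,b_j\rangle=W_{ij}$. Put $c_i=a_{i-1}+a_i$. All pinned entries agree with $\bar\Gamma$, except $\langle a_1,b_1\rangle=1-\delta_1=1-O(t^q)$. ∎

**Theorem 6.1.** (i) *For $n\ge2$, every run of the DP-GADMM on an instance of (6.1) with a KKT point satisfies $\|u^k-\bar u\|=O(k^{-1/(2^n-2)})$.*

(ii) *Let $l\ge3$ and $n=6l-2$. There is an instance whose bounds fix the diagonal to $1$, fix some other entries to $0$, and confine the rest to $[-2,2]$, with the following properties. It has a unique KKT point $u^*=(\bar X,\bar X,\bar\lambda)$. For all admissible parameters there is a nonempty open set of starting points for which*
$$
\|u^k-u^*\|\gtrsim k^{-1/(2^l-2)},\qquad\rho_k+\rho_{k+1}\gtrsim k^{-1/2-1/(2^l-2)},
$$
*where $\rho_k=\|X^k-\bar X\|+\|Y^k-\bar X\|$.*

*Proof.* Part (i) follows from Theorem 3.1 and Corollary 6.1.

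For (ii), put
$$
R=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad\bar X=I_{3l-1}\otimes\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad\bar S=\bar\Gamma\otimes R,\qquad C=\bar X-\tfrac12\bar S .
$$
Fix the diagonal to $1$, and fix to $0$ each $2\times2$ block that corresponds to an unpinned entry. Let $L$ be the space of symmetric matrices supported on the fixed entries.

Since $\bar S\succeq0$ and $\bar S\bar X=0$, the point $u^*=(\bar X,\bar X,-\frac12\bar S)$ is a KKT point. The bounds $\pm2$ are inactive near $u^*$. We may omit them, because runs started near $u^*$ stay near it and KKT sets are convex.

After centring at $u^*$, the two objective terms are
$$
\tfrac12\|X\|^2+\langle\bar S,X\rangle+\iota_{S^n_+}(\bar X+X)\qquad\text{and}\qquad\tfrac12\|Y\|^2+\iota_{L^\perp}(Y)=g_L^*(-Y).
$$
So the problem is (4.3) with $K=L$, where $f_0$ is the conjugate of the first term. The zero set of $f_0$ is the subdifferential of that term at $0$:
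$$
\operatorname{zer}f_0=\{(\bar\Gamma-\Gamma)\otimes R:\Gamma\succeq0\}.
$$
By the proof of Corollary 6.1, $f_0$ grows quadratically away from this set on bounded sets. The distance from $(\bar\Gamma-\Gamma)\otimes R$ to $L$ is comparable to the largest absolute value of a pinned entry of $\bar\Gamma-\Gamma$.

Let $\varphi=f_0+g_L$ and $p=2q=2^l$. A bounded $Z$ with $\varphi(Z)=O(t^p)$ is thus within $O(t^q)$ of $(\bar\Gamma-\Gamma)\otimes R$ for some $\Gamma$ as in Lemma 6.1. That lemma shows that $\|Z\|^p\lesssim\varphi(Z)$ on bounded sets, and that $Z_p(\varphi)$ spans the line through $D\otimes R$. Lemmas 4.2 and 4.3 give uniqueness and the first bound.

For the second bound, work in centred coordinates and put $\rho=\rho_k+\rho_{k+1}$ and $Z=\xi^{k+1}$. By (3.2) and (3.4), $\|e^{k+1}\|\lesssim\rho$. Since $X^{k+1}\in\partial f_0(Z)$,
$$
f_0(Z)\le\rho\operatorname{dist}(Z,\operatorname{zer}f_0)\lesssim\rho\sqrt{f_0(Z)} .
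$$
Together with (4.4), this gives $\|Z\|^p\lesssim\varphi(Z)\lesssim\rho^2$. Hence $\|u^{k+1}\|\lesssim\|Z\|+\rho\lesssim\rho^{2/p}$, and the first bound implies the second. ∎

**Remark 6.1.** The identity matrix is feasible in (ii), so these instances have a positive definite feasible point. By Lemma 3.1(iii) and strong convexity, $\sum_k\rho_k^2<\infty$ on every instance of (6.1) with a KKT point. Part (ii) shows that no bound $\rho_k=O(k^{-s})$ with $s>\frac12$ holds for all orders $n$.

## 7. Conclusions

For every semialgebraic convex block, the invariant $p(h)$ gives the exact worst-case exponent of the DP-GADMM over all linear constraints and all additional PLQ blocks. As blocks are added, this exponent either stays fixed or decays exponentially, according to whether the subdifferentials of $h$ and $h^*$ are all boundedly polyhedral. The exponential loss already occurs in the calibration of correlation matrices.

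The rates are asymptotic and concern fixed parameters; their constants depend on the problem and the run. When some subdifferential is not amenable, we have shown that $\lim p_m^{1/m}$ exists and lies in $[2,\bar\theta]$, but we have no formula for it in terms of a single block.

## References

[1] E. X. Fang, B. He, H. Liu, X. Yuan, Generalized alternating direction method of multipliers: new theoretical insights and applications, Math. Program. Comput. 7 (2015), 149–187.

[2] J. Eckstein, D. P. Bertsekas, On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators, Math. Program. 55 (1992), 293–318.

[3] D. Gabay, B. Mercier, A dual algorithm for the solution of nonlinear variational problems via finite element approximation, Comput. Math. Appl. 2 (1976), 17–40.

[4] W. H. Yang, D. Han, Linear convergence of the alternating direction method of multipliers for a class of convex optimization problems, SIAM J. Numer. Anal. 54 (2016), 625–640.

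[5] J. W. Peng, D. X. Liu, X. Q. Zhang, J. C. Yao, The global linear convergence rate of the proximal version of the generalized alternating direction method of multipliers for separable convex programming, arXiv:2202.09610.

[6] D. Han, D. Sun, L. Zhang, Linear rate convergence of the alternating direction method of multipliers for convex composite programming, Math. Oper. Res. 43 (2018), 622–637.

[7] X. Yuan, S. Zeng, J. Zhang, Discerning the linear convergence of ADMM for structured convex optimization through the lens of variational analysis, J. Mach. Learn. Res. 21 (2020), 1–75.

[8] S. Kang, X. Jiang, H. Yang, Local linear convergence of the alternating direction method of multipliers for semidefinite programming under strict complementarity, arXiv:2503.20142.

[9] L. Ding, H. Lu, J. Yang, On the local linear convergence of operator splitting methods for conic programming, arXiv:2608.16054.

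[10] J. M. Borwein, G. Li, M. K. Tam, Convergence rate analysis for averaged fixed point iterations in common fixed point problems, SIAM J. Optim. 27 (2017), 1–33.

[11] D. Drusvyatskiy, G. Li, H. Wolkowicz, A note on alternating projections for ill-posed semidefinite feasibility problems, Math. Program. 162 (2017), 537–548.

[12] J. F. Sturm, Error bounds for linear matrix inequalities, SIAM J. Optim. 10 (2000), 1228–1248.

[13] H. Ochiai, Y. Sekiguchi, H. Waki, Exact convergence rates of alternating projections for nontransversal intersections, Jpn. J. Ind. Appl. Math. 41 (2024), 57–83.

[14] S. Kang, H. Yang, Local second-order limit dynamics of the alternating direction method of multipliers for semidefinite programming, arXiv:2602.20103.

[15] A. J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952), 263–265.

[16] R. T. Rockafellar, R. J.-B. Wets, Variational Analysis, Springer, 1998.

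[17] W. Li, Error bounds for piecewise convex quadratic programs and applications, SIAM J. Control Optim. 33 (1995), 1510–1529.

[18] H. H. Bauschke, J. M. Borwein, W. Li, Strong conical hull intersection property, bounded linear regularity, Jameson's property (G), and error bounds in convex optimization, Math. Program. 86 (1999), 135–160.

[19] R. T. Rockafellar, Convex Analysis, Princeton University Press, 1970.

[20] V. Klee, Some characterizations of convex polyhedra, Acta Math. 102 (1959), 79–107.

[21] L. van den Dries, C. Miller, Geometric categories and o-minimal structures, Duke Math. J. 84 (1996), 497–540.

[22] H. H. Bauschke, J. M. Borwein, On projection algorithms for solving convex feasibility problems, SIAM Rev. 38 (1996), 367–426.

[23] B. F. Lourenço, Amenable cones: error bounds without constraint qualifications, Math. Program. 186 (2021), 1–48.

[24] B. F. Lourenço, V. Roshchina, J. Saunderson, Amenable cones are particularly nice, SIAM J. Optim. 32 (2022), 2347–2375.
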